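\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\cdim}{cdim}
\newcommand{\Rset}{\mathbb R}
\newcommand{\e}{\epsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\risk}{\wt{\mathcal R}}
\newcommand{\ba}{\mathbf a}
\newcommand{\be}{\mathbf e}
\newcommand{\bh}{\mathbf h}
\newcommand{\bs}{\mathbf s}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\bz}{\mathbf z}
\newcommand{\bA}{\mathbf A}
\newcommand{\bG}{\mathbf G}
\newcommand{\bI}{\mathbf I}
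\newcommand{\bU}{\mathbf U}
\newcommand{\bSig}{\boldsymbol\Sigma}
\newcommand{\bsig}{\boldsymbol\sigma}
\newcommand{\bzeta}{\boldsymbol\zeta}

\title{Norm-Free Adversarial Learning Guarantees for Neural Networks:\\ A Three-Halves Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier that is stable on a ball around each example has a margin in input space. For hyperplanes, such a margin guarantees generalization in every dimension. For neural networks, the known dimension-independent guarantees in adversarial learning also require bounds on the weights. We show that ReLU networks with one hidden layer need no such bounds, and we determine their capacity.

Consider networks with $n$ neurons and arbitrary weights, on data of norm at most $R$ in $\Rset^d$. We prove that the largest set they can shatter, with robustness at radius $\e$ certified by the local Lipschitz constant, has size $\wt\Theta(n\min\{d,\sqrt n R^2/\e^2\})$. The upper bound holds for all $\e\le R$ and the lower bound for $\e\le cR/\log n$. This gives a margin bound on the adversarial risk with complexity term $\wt O(n^{3/4}R/(\e\sqrt m))$ for $m$ examples, and no algorithm can improve the resulting sample complexity $n^{3/2}R^2/\e^2$ by more than logarithmic factors. The proof rests on a structure theorem: local Lipschitzness forces the activations, after a suitable smoothing, to have bounded curvature on average. Finally, we show that a dimension-independent uniform bound survives without any Lipschitz certificate, but that $n^{3/2}$ must then be replaced by at least $n^2$.
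\end{abstract}

\section{Introduction}

For a linear classifier, adversarial robustness and margin are the same thing. A hyperplane withstands Euclidean perturbations of size $\e$ exactly when it passes at distance more than $\e$ from the data, and such hyperplanes shatter only $O(R^2/\e^2)$ points of a ball of radius $R$. Thus robustness controls capacity with no help from a regularizer.

Much less is known for neural networks. \citet{afm} bounded the adversarial Rademacher complexity of one-hidden-layer networks by a product of weight norms times $(R+\e)\sqrt{dn/m}$, up to logarithms, and asked for guarantees independent of the dimension. They proposed two ingredients. The first is the geometry of perturbations that land on the hyperplanes of several neurons at once. The second is a notion of adversarial shattering, in which the radius acts as a margin and should lead to bounds of order $1/\e^2$.

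We pursue the strongest form of this proposal. Does robustness limit the capacity of a network when \emph{nothing} is assumed about its weights, the dimension or the distribution? If so, what is the capacity of $n$ neurons? Since one hyperplane has capacity $R^2/\e^2$, the natural guess is $nR^2/\e^2$. A random projection argument gives about $n^2R^2/\e^2$. For robustness certified by the local Lipschitz constant, neither is correct.

\medskip\noindent\textbf{Our Contributions.}
We say that a prediction is certified at radius $\e$ when its magnitude exceeds $\e$ times the Lipschitz constant of the network on the $\e$-ball around the input. This is the certificate of \citet{ha}. It uses the true Lipschitz constant, and for hyperplanes it is exactly the geometric margin. Our main result, Theorem~\ref{th:main}, shows that $n$ ReLU neurons can shatter
\[
\wt\Theta\Big(n\min\Big\{d,\ \sqrt n\,\frac{R^2}{\e^2}\Big\}\Big)
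\]
points with certified predictions. In the usual parameter count $nd$, robustness therefore replaces $d$ by $\sqrt nR^2/\e^2$. Theorem~\ref{th:gen} derives a norm-free margin bound for the adversarial risk, together with a matching lower bound for all learning algorithms.

The difficulty is that a network can be nearly constant around the data while its neurons have huge weights that cancel. Theorem~\ref{th:smooth} shows how far such cancellation can go. Its proof moves the input to points where many hyperplanes meet.

We then ask what remains when the network is only known to be robust on the training sample. Theorem~\ref{th:pure} gives a norm-free and dimension-independent bound in this case as well, and shows that order $n^2R^2/\e^2$ examples are necessary for it. The certificate thus changes the exponent.

\medskip\noindent\textbf{Comparison with Prior Work.}
\citet{yin} and \citet{khim} analyze surrogates of the adversarial loss of a network. \citet{afm}, \citet{weima} and \citet{xiao24,xiao26} treat the loss itself, in some cases with only logarithmic dependence on the dimension. All these bounds grow with norms of the weights and are infinite for our class.

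Norm-free guarantees have so far depended on the dimension. The VC dimension of our class is at most $O(nd\log(2nd))$ \citep{bhlm} and grows linearly with $d$. This dependence enters the bounds for robust learning with tolerance \citep{apu,bhkyc} and the recent optimal rates for VC classes \citep{mont,hs}. Bounds that use only a margin in input space \citep{sok} involve a covering number of the data, which can be exponential in $d$. The idea of reducing the dimension of robust concepts by a random projection is due to \citet{av}.

The closest results concern the law of robustness. \citet{bln} conjectured that a network with $n$ neurons fitting random labels on $m$ generic points has Lipschitz constant $\Omega(\sqrt{m/n})$. Up to logarithms, \citet{bs} proved this for polynomially bounded weights and \citet{shmalo} for arbitrary weights. This agrees with the guess $nR^2/\e^2$, but it relies on isoperimetry of the data. The extension to general distributions by \citet{whz} assumes bounded weights and depends on the number of parameters $nd$. Our upper bound holds for every data set and needs Lipschitzness only near the data. Our lower bound shows that in this generality the capacity is superlinear in $n$.

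\section{Notation and Preliminaries}

Vectors and matrices are written in bold. We write $\|\cdot\|$ for the Euclidean norm and the operator norm, and $B(\bx,\e)$ for the closed Euclidean ball. The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and $\wt O,\wt\Omega,\wt\Theta$ hide logarithmic factors. All data points lie in $B(\mathbf 0,R)\subset\Rset^d$. We study the class
\[
\cG^n=\Big\{\bx\mapsto u_0+\sum_{j=1}^n u_j(\bw_j\cdot\bx+b_j)_+\colon u_j,b_j\in\Rset,\ \bw_j\in\Rset^d\Big\}.
\]
The Lipschitz constant of $f$ on $B(\bx,\e)$ is denoted by $\lambda_f(\bx,\e)$. If $yf(\bx)>\e\lambda_f(\bx,\e)$, then $yf>0$ on the whole ball.

\begin{definition}
The points $\bx_1,\dots,\bx_m$ are \emph{$\e$-certifiably shattered} if for every $\bsig\in\{\pm1\}^m$ some $f\in\cG^n$ satisfies $\sigma_if(\bx_i)>\e\lambda_f(\bx_i,\e)$ for all $i$. The \emph{certified shattering dimension} $\cdim_\e(\cG^n)$ is the largest size of such a set in $B(\mathbf 0,R)$.
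\end{definition}

The Lipschitz constant may differ from point to point. Unlike the notion of \citet{afm}, in which the sample shatters the neurons, here the networks shatter the sample.

\medskip\noindent\textbf{Robust Classification.}
The adversarial loss of $f$ at $(\bx,y)$ and radius $\e$ is $1$ if $yf(\bx')\le0$ for some $\bx'\in B(\bx,\e)$, and $0$ otherwise. Its expectation is the adversarial risk $\risk_\e(f)$, and its average over an i.i.d.\ sample $\cS$ of size $m$ is $\risk_{\cS,\e}(f)$. The standard risk is $\risk_0(f)$.

We use two counting facts. By Sauer's lemma, a family of at least $2^{M/3}$ sign vectors on $M$ points shatters at least $M/20$ of them. By Warren's theorem, $m$ polynomials of degree at most $k$ in $P$ real variables have at most $(8ekm)^P$ sign patterns in $\{-,0,+\}^m$ \citep[see][]{gj}.

\section{Certified Shattering Dimension of Neural Networks}

\begin{theorem}
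\label{th:main}
For all $n,d\ge1$ and $0<\e\le R$,
\[
\cdim_\e(\cG^n)\le C\,n\min\Big\{d,\ \sqrt n\,\frac{R^2}{\e^2}\Big\}\log^6\frac{2nR}{\e}.
\]
If $n\ge C$, $d\ge2\log_2n$ and $\e\le cR/\log n$, then
\[
\cdim_\e(\cG^n)\ge \frac{c\,n}{\log^4n}\min\Big\{d,\ \sqrt n\,\frac{R^2}{\e^2}\Big\}.
\]
\end{theorem}

The two bounds are proved in Appendices~\ref{app:upper} and~\ref{app:lower}. They can be read as a distribution-free law of robustness. At radius $\e=cR/\log m$, every set of $m$ points needs $\wt\Omega(m^{2/3})$ neurons to be certifiably shattered, and some sets need only $\wt O(m^{2/3})$.

The upper bound is specific to one hidden layer. With two hidden layers of width $O(n)$, the first can round the coordinates of the $n^2$ points $(\be_l,\be_t)/\sqrt2$ and the second can look up their labels. The resulting network is constant on a ball of constant radius around each point.

\subsection{Margin Bounds}

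Let $\cX$ be the support of the input distribution, and set $\lambda_f=\sup_{\bx\in\cX}\lambda_f(\bx,\e)$. This quantity does not involve the labels and is at most the global Lipschitz constant of $f$.

\begin{theorem}
\label{th:gen}
Let $0<\gamma\le\e\le R$. With probability at least $1-\delta$, every $f\in\cG^n$ satisfies
\[
\risk_\e(f)\le\frac1m\sum_{i=1}^m 1\big[y_if(\bx_i)\le(\e+2\gamma)\lambda_f\big]
+C\,\frac{n^{3/4}R}{\gamma\sqrt m}\log^3\Big(\frac{2nR}{\gamma}\Big)\log(2m)+C\sqrt{\frac{\log(2/\delta)}m}.
\]
Conversely, assume the conditions of the lower bound in Theorem~\ref{th:main}, and let
\[
m\le c\,n\min\{d,\sqrt nR^2/\e^2\}/\log^4n.
\]
For every learning algorithm there are a distribution and an $f\in\cG^n$ such that $yf(\bx)>3\e\lambda_f$ almost surely, while the algorithm has expected standard risk at least $1/4$.
\end{theorem}

The proof is in Appendix~\ref{app:gen}. The usual norm-based argument gives a bound of the same form with the ratio $\sum_j|u_j|\|\bw_j\|/\lambda_f$ in place of $n^{3/4}$. That ratio can be arbitrarily large. Theorem~\ref{th:gen} says that it can always be replaced by $n^{3/4}$, and by no smaller power of $n$.

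\subsection{Proof Sketch of Theorem~\ref{th:main}}

Let $R=1$. Describing a unit linear form on the sample to precision $\eta$ costs $\wt O(1/\eta^2)$ bits. Suppose that the activations had curvature $\lambda/\e$, and that each pre-activation were known to precision $\eta$. The first-order errors can be combined into one term controlled by the gradient of the whole network. Each neuron then leaves a second-order error of size $\eta^2\lambda/\e$. If these errors can be made independent and unbiased, they add up to $\sqrt n\,\eta^2\lambda/\e$. This is below the margin $\e\lambda$ when $\eta\approx\e n^{-1/4}$, at a total cost of $n/\eta^2=n^{3/2}/\e^2$. Section~\ref{sec:structure} supplies the curvature bound. We remove the bias by describing a few random neurons to much higher precision.

For the lower bound we store an $N\times L$ sign matrix in the first layer, where $N\approx n$. Half of the input selects a column, and the other half selects one of its Walsh coefficients. These coefficients carry about $N$ bits at amplitude $\sqrt N$. Each unit sits on a plateau of its activation, and a perturbation of size $\e$ can move only about $\e^2L$ units off their plateaus. We can therefore take $L\approx\sqrt N/\e^2$.

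\section{Characterizing Locally Lipschitz Networks}
\label{sec:structure}

Using homogeneity and the identity $(-z)_+=z_+-z$, we can merge neurons that share a hyperplane. After padding with neurons of weight zero, every $f\in\cG^n$ has the form
\begin{equation}
\label{eq:normal}
f(\bx)=u_0+\ba\cdot\bx+\sum_{j=1}^nu_j(\bw_j\cdot\bx+b_j)_+,
\end{equation}
where $\|\bw_j\|=1$ and the hyperplanes $H_j=\{\bx\colon\bw_j\cdot\bx+b_j=0\}$ are distinct.

The gradient jumps by $u_j\bw_j$ across $H_j$, so $|u_j|\le2\lambda$ whenever $H_j$ meets an open set on which $f$ is $\lambda$-Lipschitz. A single-neuron bound of this kind is also used by \citet{shmalo}. We need the stronger fact that neurons meeting at a point share one budget.

\begin{lemma}
\label{lem:kinks}
Let $f$ be as in \eqref{eq:normal} and $\lambda$-Lipschitz on a neighborhood of $\bx_0$. Let $J$ be a set of neurons with linearly independent normals whose hyperplanes contain $\bx_0$. Then $\sum_{j\in J}u_j^2\le C\lambda^2\log^4(2n)$.
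\end{lemma}

For hyperplanes in general position this is easy, since the neurons in $J$ can be switched independently of all others. In general, other hyperplanes may contain their intersection and cancel their jumps. Perturbing the biases does not help, since it can change the Lipschitz constant. We isolate $J$ by a polynomial argument instead. Applying the lemma at many points of the ball gives our structure theorem.

\begin{theorem}
\label{th:smooth}
Let $f$ be as in \eqref{eq:normal} and $\e>0$. There are continuously differentiable functions $\phi_j\colon\Rset\to\Rset$ such that $F(\bx)=u_0+\ba\cdot\bx+\sum_j\phi_j(\bw_j\cdot\bx)$ has the following properties. For every $\bx\in\Rset^d$, with $\lambda=\lambda_f(\bx,\e)$,
\[
|F(\bx)-f(\bx)|\le\e\lambda/4,\qquad\|\nabla F(\bx)\|\le\lambda,
\]
and for every $0<h\le\e/8$,
\begin{equation}
\label{eq:curv}
\frac1n\sum_{j=1}^n\sup_{|r|\le h}\big|\phi_j'(\bw_j\cdot\bx+r)-\phi_j'(\bw_j\cdot\bx)\big|^2\le C\log^7(2n)\Big(\frac{h\lambda}{\e}\Big)^2.
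\end{equation}
\end{theorem}

One function $F$ works at all points simultaneously, and nothing is assumed about the conditioning of the weights. Both results are proved in Appendix~\ref{app:structure}.

\section{Guarantees without a Lipschitz Certificate}

We now assume only that the network is robust on the training sample. As in learning with tolerance \citep{apu}, the training radius exceeds the test radius by $\gamma$.

\begin{theorem}
\label{th:pure}
(a) Let $\e\ge0$ and $0<\gamma\le R$. With probability at least $1-\delta$, every $f\in\cG^n$ satisfies
\[
\risk_\e(f)\le\risk_{\cS,\e+\gamma}(f)+C\sqrt{\frac{n^3+n^2(R/\gamma)^2\log(2m)+\log(2/\delta)}m}.
\]
(b) Let $n\ge C$, $0<r\le cR/\sqrt{\log n}$ and $d\ge CnR^2/r^2$. There is a distribution such that, for every sample of size $m\le cn^2R^2/r^2$ from it, some $f\in\cG^n$ has $\risk_{\cS,r}(f)=0$ and $\risk_0(f)\ge1/2$.
\end{theorem}

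The proof is in Appendix~\ref{app:pure}. Part (a) shows that adversarial training with no regularizer has a sample complexity independent of the dimension. Part (b), with $r=\e+\gamma$, shows that its term $n^2R^2/\gamma^2$ is necessary when $\e\le\gamma$. In particular, the empirical margin loss in Theorem~\ref{th:gen} cannot be replaced by the empirical adversarial loss at radius $\e+2\gamma$.

\section{Conclusion}

Robustness controls the capacity of one-hidden-layer ReLU networks without any constraint on the weights. When it is certified by the local Lipschitz constant, the capacity in high dimension is $n^{3/2}R^2/\e^2$, up to logarithmic factors that we have not optimized.

Three questions remain open. The networks in our lower bound have a small Lipschitz constant only near the data, so the capacity of globally Lipschitz networks could be smaller than our upper bound. Without a certificate, Theorem~\ref{th:pure}(b) limits uniform bounds but not all algorithms, and we do not know whether some algorithm still achieves the exponent $3/2$. Finally, we have treated only the Euclidean norm.

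\appendix

\section{Structure of Locally Lipschitz Networks [Proof of Theorem~\ref{th:smooth}]}
\label{app:structure}

\subsection{Neurons Meeting at a Point}

The following proof combines symmetrization with Markov's inequality for polynomials, as \citet{ns} do for Boolean functions.

\begin{proof}[Proof of Lemma~\ref{lem:kinks}]
Let $Z$ be the set of neurons $j$ with $\bx_0\in H_j$ and $\bw_j\in\spn\{\bw_i\}_{i\in J}$. For $j\in Z$, let $S_j\subseteq J$ be the support of the expansion of $\bw_j$ in the basis $\{\bw_i\}_{i\in J}$. Distinct hyperplanes through $\bx_0$ are not parallel, so $|S_j|=1$ exactly when $j\in J$. Fix $\bs$ with $\bw_j\cdot\bs\ne0$ for all $j$, and put $\bv_j=\sgn(\bw_j\cdot\bs)u_j\bw_j$.

For $A\subseteq J$, consider the affine subspace $\bigcap_{i\in A}H_i$. It is contained in $H_j$ if and only if $j\in Z$ and $S_j\subseteq A$. It therefore has points $\bx_A$, arbitrarily close to $\bx_0$, that lie on these hyperplanes and on no others. For small $\kappa>0$, the function $f$ is differentiable at $\bx_A\pm\kappa\bs$, and
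\begin{equation}
\label{eq:jump}
\Big\|\sum_{j\in Z\colon S_j\subseteq A}\bv_j\Big\|=\big\|\nabla f(\bx_A+\kappa\bs)-\nabla f(\bx_A-\kappa\bs)\big\|\le2\lambda.
\end{equation}
The same computation at a point lying only on $H_j$ gives $\|\bv_j\|\le2\lambda$ for each $j\in Z$.

Let $A$ contain each element of $J$ independently with probability $t$. The expectation of the sum in \eqref{eq:jump} is the vector-valued polynomial
\[
P(t)=\sum_{j\in Z}t^{|S_j|}\bv_j,
\]
so $\|P(t)\|\le2\lambda$ on $[0,1]$. Let $K=\lceil\log_2(2n)\rceil$. On $[0,\frac12]$, the terms of degree above $K$ have total norm at most $2\lambda n2^{-K}\le\lambda$. Hence the truncation of $P$ to degree $K$ has norm at most $3\lambda$ there. Markov's inequality states that $|p'(0)|\le4K^2\max_{[0,1/2]}|p|$ for every real polynomial $p$ of degree at most $K$. Applying it to the truncation in each direction gives
\[
\Big\|\sum_{j\in J}\sgn(\bw_j\cdot\bs)u_j\bw_j\Big\|=\|P'(0)\|\le12K^2\lambda.
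\]
By linear independence, every sign pattern on $J$ is produced by some admissible $\bs$. Averaging the squared norm over all patterns yields $\sum_{j\in J}u_j^2\le144K^4\lambda^2$.
\end{proof}

\subsection{Neurons Passing Near a Point}

We next choose a covariance adapted to the weights. It is the maximum likelihood state of quantum tomography \citep{hradil}.

\begin{lemma}
\label{lem:cov}
For unit vectors $\bw_1,\dots,\bw_n$ there is a positive semidefinite $\bSig$ of trace one such that the numbers $\tau_j=(\bw_j^\top\bSig\bw_j)^{1/2}$ lie in $[n^{-1/2},1]$ and $\sum_j\bw_j\bw_j^\top/\tau_j^2\preceq n\bI$.
\end{lemma}

\begin{proof}
Let $\bSig$ maximize $\prod_j\bw_j^\top\bSig\bw_j$ over positive semidefinite matrices of trace one. The maximum is positive. For a unit vector $\bv$, the logarithmic derivative in the feasible direction $\bv\bv^\top-\bSig$ equals $\sum_j(\bw_j\cdot\bv)^2/\tau_j^2-n$, and it cannot be positive. This is the matrix inequality. Taking $\bv=\bw_j$ gives $\tau_j^2\ge1/n$, and $\tau_j\le1$ since the trace is one.
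\end{proof}

\begin{lemma}
\label{lem:near}
Let $f$ be as in \eqref{eq:normal}, $\lambda=\lambda_f(\bx,\e)$ and $z_j=\bw_j\cdot\bx+b_j$. For any numbers $\theta_j\in[\tau_j,1]$,
\[
\sum_{j\colon|z_j|\le\e\theta_j/4}\frac{u_j^2}{\theta_j^2}\le Cn\lambda^2\log^6(2n).
\]
\end{lemma}

\begin{proof}
Divide the neurons in the sum into groups according to the interval $(\theta/2,\theta]$, with $\theta\in\{1,\frac12,\frac14,\dots\}$, that contains $\theta_j$. A nonempty group has $\theta\ge n^{-1/2}$, so there are $O(\log2n)$ of them. Fix one and set $Q=n\theta^2\ge1$. By Lemma~\ref{lem:cov}, the sum of $\bw_j\bw_j^\top$ over the group is at most $Q\bI$.

We use the Bourgain--Tzafriri restricted invertibility theorem in the form of \citet{ss}: among $N$ unit vectors with $\sum_j\bw_j\bw_j^\top\preceq Q\bI$, there are $\lfloor N/(4Q)\rfloor$ whose Gram matrix is at least $\bI/4$. A single vector also has this property, so we can always remove such a set containing at least a fraction $1/(8Q)$ of the remaining vectors. This partitions the group into $O(Q\log2n)$ sets. Split them further so that each has at most $\theta^{-2}$ elements. This adds at most $n\theta^2=Q$ sets.

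Let $J$ be one of these sets. By the bound on its Gram matrix, the equations $\bw_j\cdot\bs=-z_j$, $j\in J$, have a solution with
\[
\|\bs\|\le2\Big(\sum_{j\in J}z_j^2\Big)^{1/2}\le2\cdot\frac1\theta\cdot\frac{\e\theta}4=\frac\e2 .
\]
The point $\bx+\bs$ is interior to $B(\bx,\e)$ and lies on all the hyperplanes of $J$. Lemma~\ref{lem:kinks} gives $\sum_{j\in J}u_j^2/\theta_j^2\le C\lambda^2\theta^{-2}\log^4(2n)$. Summing over the $O(n\theta^2\log2n)$ sets and then over the groups completes the proof.
\end{proof}

\subsection{Smoothing}

\begin{proof}[Proof of Theorem~\ref{th:smooth}]
Let $\alpha=\e/(8\sqrt{2\log(8n)})$. Let $\bzeta$ be a centered Gaussian vector with covariance $\alpha^2\bSig$, conditioned on the event
\[
\|\bzeta\|\le\e/4\quad\text{and}\quad|\bw_j\cdot\bzeta|\le\e\tau_j/8\ \text{ for all }j.
\]
Before conditioning, the first requirement fails with probability at most $16\alpha^2/\e^2\le1/4$, and each of the others with probability at most $1/(4n)$. The event thus has probability at least $1/2$, and $\bw_j\cdot\bzeta$ has a density bounded by $1/(\alpha\tau_j)$. Define
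\[
\phi_j(t)=u_j\E(t+b_j+\bw_j\cdot\bzeta)_+,\qquad\text{so that}\qquad
\phi_j'(t)=u_j\Pr[t+b_j+\bw_j\cdot\bzeta>0].
\]
Then $F(\bx)=\E f(\bx+\bzeta)$. Hence $|F(\bx)-f(\bx)|\le\e\lambda/4$. Moreover, $F$ is $\lambda$-Lipschitz on $B(\bx,3\e/4)$, which bounds its gradient.

For \eqref{eq:curv}, let $z_j=\bw_j\cdot\bx+b_j$ and $\theta_j=\max\{\tau_j,8h/\e\}\le1$. The bounds on the support and the density of $\bw_j\cdot\bzeta$ give, for $|r|\le h$,
\begin{align*}
\big|\phi_j'(\bw_j\cdot\bx+r)-\phi_j'(\bw_j\cdot\bx)\big|
&\le|u_j|\min\Big\{1,\frac h{\alpha\tau_j}\Big\}\,1\big[|z_j|\le h+\e\tau_j/8\big]\\
&\le\frac h\alpha\cdot\frac{|u_j|}{\theta_j}\,1\big[|z_j|\le\e\theta_j/4\big].
\end{align*}
In the last step, if $\theta_j\ne\tau_j$ then $h/(\alpha\theta_j)=\e/(8\alpha)\ge1$. Squaring, summing over $j$ and applying Lemma~\ref{lem:near} proves \eqref{eq:curv}.
\end{proof}

\section{Proof of the Upper Bound in Theorem~\ref{th:main}}
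\label{app:upper}

In the remaining appendices we rescale so that $R=1$. We first record a covering bound, proved by the mistake-bound method of \citet{zhang}.

\begin{lemma}
\label{lem:cover}
For $\bx_1,\dots,\bx_m$ in the unit ball and $0<\eta\le1$, there is a set $\cC_\eta\subset(\eta\mathbb Z\cap[-2,2])^m$ of size at most $(2m+1)^{4/\eta^2}$ that approximates $(\bw\cdot\bx_i)_{i\le m}$ within $\eta$ in every coordinate, for every $\|\bw\|\le1$.
\end{lemma}

\begin{proof}
Start from $\bv=\mathbf0$. While some $i$ has $|(\bw-\bv)\cdot\bx_i|>\eta/2$, add $\sgn((\bw-\bv)\cdot\bx_i)\,\eta\bx_i/2$ to $\bv$. Each step decreases $\|\bw-\bv\|^2$ by at least $\eta^2/4$. There are thus at most $4/\eta^2$ steps, and at most $(2m+1)^{4/\eta^2}$ possible outcomes. Round each $\bv\cdot\bx_i$ to the nearest multiple of $\eta$.
\end{proof}

If $d\le\sqrt n/\e^2$, the theorem follows from the bound $O(nd\log(2nd))$ on the VC dimension \citep{bhlm}. It remains to prove the dimension-independent bound. Let $\bx_1,\dots,\bx_m$ be $\e$-certifiably shattered. For a small absolute constant $c_0$, set
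\[
\eta=\frac{c_0\,\e}{n^{1/4}\log^2(2n)}\le\frac\e8,\qquad\eta_k=2^{-k}\eta,\qquad K=\lceil\log_4n\rceil,\qquad D=\Big\lceil\frac{8\log(800(n+1))}{\eta^2}\Big\rceil.
\]

\subsection{A Random Approximation of the Network}

Let $\bG$ be a $D\times d$ matrix with independent $N(0,1/D)$ entries. For $1\le j\le n$ and $0\le k\le K$, let $\beta_{jk}$ be Bernoulli variables of mean $4^{-k}$, independent of each other and of $\bG$. These random objects do not depend on the network.

Fix a labeling, a network $f$ that certifies it, and the function $F$ of Theorem~\ref{th:smooth}. Write $t_{ij}=\bw_j\cdot\bx_i$, and let $(t^k_{ij})_{i\le m}\in\cC_{\eta_k}$ approximate $(t_{ij})_{i\le m}$ within $\eta_k$. Let
\[
\Psi_{ij}(t)=\phi_j(t)+\phi_j'(t)\,(\bG\bw_j\cdot\bG\bx_i-t)
\]
be the tangent to $\phi_j$ at $t$, evaluated at the projected pre-activation. Our approximation of $f(\bx_i)$ is
\begin{equation}
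\label{eq:est}
\widehat f_i=u_0+\bG\ba\cdot\bG\bx_i+\sum_{j=1}^n\Big[\Psi_{ij}(t^0_{ij})+\sum_{k=1}^K4^k\beta_{jk}\big(\Psi_{ij}(t^k_{ij})-\Psi_{ij}(t^{k-1}_{ij})\big)\Big].
\end{equation}
The random telescoping sum follows multilevel Monte Carlo \citep{giles} and precision sampling \citep{ako}.

\begin{lemma}
\label{lem:sign}
For each $i$, $\sgn\widehat f_i=\sgn f(\bx_i)$ with probability at least $0.99$.
\end{lemma}

\begin{proof}
Let $\lambda=\lambda_f(\bx_i,\e)$. The chi-square tail bound and polarization give, for each fixed $\bv$,
\[
\Pr\big[|\bG\bv\cdot\bG\bx_i-\bv\cdot\bx_i|>\eta\|\bv\|\big]\le4e^{-D\eta^2/8}.
\]
With probability at least $1-\frac1{200}$, this deviation occurs for none of $\bw_1,\dots,\bw_n,\nabla F(\bx_i)$. Fix such a $\bG$. Since $\nabla F(\bx_i)=\ba+\sum_j\phi_j'(t_{ij})\bw_j$, we have the identity
\[
T_i:=u_0+\bG\ba\cdot\bG\bx_i+\sum_j\Psi_{ij}(t_{ij})
=F(\bx_i)+\bG\nabla F(\bx_i)\cdot\bG\bx_i-\nabla F(\bx_i)\cdot\bx_i.
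\]
By Theorem~\ref{th:smooth}, $|T_i-f(\bx_i)|\le\e\lambda/4+\eta\lambda\le\e\lambda/2$.

It remains to compare $\widehat f_i$ with $T_i$. Put $\Delta_{jk}=\Psi_{ij}(t^k_{ij})-\Psi_{ij}(t_{ij})$. With $t=t_{ij}$ and $t'=t^k_{ij}$,
\[
\Delta_{jk}=\big[\phi_j(t')-\phi_j(t)-\phi_j'(t)(t'-t)\big]+\big(\phi_j'(t')-\phi_j'(t)\big)(\bG\bw_j\cdot\bG\bx_i-t').
\]
Therefore $|\Delta_{jk}|\le3\eta\sup_{|r|\le\eta_k}|\phi_j'(t+r)-\phi_j'(t)|$, and \eqref{eq:curv} gives
\[
\sum_j\Delta_{jk}^2\le4^{-k}V,\qquad\text{where}\quad V=Cn\log^7(2n)\,\eta^4\lambda^2/\e^2.
\]
Over the choice of the $\beta_{jk}$, the mean of $\widehat f_i-T_i$ is $\sum_j\Delta_{jK}$, whose square is at most $n4^{-K}V\le V$. Its variance is at most
\[
\sum_{k=1}^K4^k\sum_j(\Delta_{jk}-\Delta_{j,k-1})^2\le9KV.
\]
Hence $\E(\widehat f_i-T_i)^2\le(9K+1)V\le Cc_0^4\e^2\lambda^2$. For small $c_0$, we get $|\widehat f_i-T_i|\le\e\lambda/2$ with probability at least $1-\frac1{200}$. In that case $|\widehat f_i-f(\bx_i)|\le\e\lambda<|f(\bx_i)|$.
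\end{proof}

\subsection{Counting}

Let $M=\sum_{j,k}\beta_{jk}/\eta_k^2$, so that $\E M=n(K+1)/\eta^2$. For each labeling, Lemma~\ref{lem:sign} and Markov's inequality show that, with probability at least $1/2$, both $M\le4\E M$ and at most $m/25$ of the signs of the $\widehat f_i$ are wrong. By averaging, one realization of $\bG$ and $(\beta_{jk})$ has these two properties for at least $2^{m-1}$ labelings. Fix it.

We count the sign vectors of \eqref{eq:est} as $f$ varies. Each pair $(j,k)$ with $\beta_{jk}=1$ uses one element of $\cC_{\eta_k}$ and, if $k\ge1$, one element of $\cC_{\eta_{k-1}}$. There are at most $(2m+1)^{5M}$ ways to choose all of them. Once they are chosen, each $\widehat f_i$ is a fixed polynomial of degree at most two in the following real variables:
\begin{itemize}
\item $u_0$ and the entries of $\bG\ba,\bG\bw_1,\dots,\bG\bw_n$;
\item the values of $\phi_j$ and $\phi_j'$ on $\eta_k\mathbb Z\cap[-2,2]$, for each pair with $\beta_{jk}=1$.
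\end{itemize}
The number of variables is at most
\[
P=1+(n+1)D+10M\le Cn\log(2n)/\eta^2\le Cn^{3/2}\log^5(2n)/\e^2.
\]
By Warren's theorem there are at most $(2m+1)^{5M}(16em)^P\le(16em)^{2P}$ sign vectors in total. Each is within Hamming distance $m/25$ of at most $2^{m/4}$ labelings. Thus
\[
2^{m-1}\le2^{m/4}(16em)^{2P},
\]
which gives $m\le CP\log(2P)\le Cn^{3/2}\e^{-2}\log^6(2n/\e)$. \qed

\section{Proof of the Lower Bound in Theorem~\ref{th:main}}
\label{app:lower}

Let $q$ be the largest integer with $2(q+1)2^q\le n$, and let $N=2^q$. Then $q\le\log_2n$, and $N$ is of order $n/\log n$. Index the coordinates of $\Rset^N$ by $j\in\{0,1\}^q$. For $t\in\{0,1\}^q$, let $\bh_t=((-1)^{j\cdot t})_j$. These vectors are orthogonal and have squared norm $N$. Fix a set $T\subset\{0,1\}^q$ of size $\lfloor N/(64q^2)\rfloor$, and put
\[
L=\min\big\{d-q,\ \lfloor c_1\sqrt{N/q}\,/\e^2\rfloor\big\}
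\]
for a small absolute constant $c_1$. We work in $\Rset^{L+q}\subseteq\Rset^d$ with the $L|T|$ points
\[
\bx_{l,t}=\frac1{\sqrt2}\Big(\be_l,\frac t{\sqrt q}\Big),\qquad1\le l\le L,\quad t\in T,
\]
which lie in the unit ball.

\subsection{Encoding the Labels}

For a matrix $\bA$ and a set of rows $J$, let $\bA_J$ be the corresponding submatrix.

\begin{lemma}
\label{lem:encode}
For at least $2^{L|T|/3}$ labelings $(\sigma_{l,t})$, there is a matrix $\bA\in\{\pm1\}^{N\times L}$, with columns $\ba_l$, such that
\[
\sigma_{l,t}\,\bh_t\cdot\ba_l\ge2\sqrt{qN}\quad\text{for all }l,t,
\qquad\|\bA_J\|^2\le C_1q(L+q|J|)\quad\text{for all }J.
\]
Here $C_1$ is an absolute constant.
\end{lemma}

\begin{proof}
We first generate one column. Draw $\bsig\in\{\pm1\}^T$ uniformly and set $\bar\ba=4\sqrt{q/N}\sum_{t\in T}\sigma_t\bh_t$. By Hoeffding's inequality and the choice of $|T|$, each coordinate of $\bar\ba$ lies outside $[-1,1]$ with probability at most $2e^{-2q}$. If none does, round the coordinates independently to get $\ba\in\{\pm1\}^N$ with conditional mean $\bar\ba$. We have $\sigma_t\bh_t\cdot\bar\ba=4\sqrt{qN}$, while $|\bh_t\cdot(\ba-\bar\ba)|>2\sqrt{qN}$ has probability at most $2e^{-2q}$. Call the draw successful if $\bar\ba\in[-1,1]^N$ and $\sigma_t\bh_t\cdot\ba\ge2\sqrt{qN}$ for all $t\in T$. Success has probability at least $1-4Ne^{-2q}\ge1/2$.

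Let $\bv$ be a unit vector. The Rademacher sum $\bv\cdot\bar\ba$ has variance at most $16q$, and the rounding error $\bv\cdot(\ba-\bar\ba)$ is sub-Gaussian with parameter $1$. Conditioning on success at most doubles tail probabilities, and it preserves the symmetry $(\bsig,\ba)\mapsto(-\bsig,-\ba)$. Conditionally on success, $\bv\cdot\ba$ is therefore centered with sub-Gaussian norm $O(\sqrt q)$.

Form $\bA$ from $L$ independent draws, each conditioned on success. For unit vectors $\bv,\bv'$, the variable $\bv^\top\bA_J\bv'$ again has sub-Gaussian norm $O(\sqrt q)$. Taking $1/4$-nets of the two spheres \citep[Section~4.4]{versh} gives
\[
\Pr[\|\bA_J\|>2s]\le2\cdot9^{|J|+L}e^{-cs^2/q}.
\]
There are at most $2^{qk}$ sets $J$ of size $k$. For large $C_1$, a union bound shows that all the required norm bounds hold with probability at least $1/2$. Each labeling is drawn with probability at most $2^{(1-|T|)L}$. Hence at least $2^{(|T|-1)L-1}\ge2^{L|T|/3}$ labelings come with a suitable matrix.
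\end{proof}

\subsection{The Network}

Let $\psi\colon\Rset\to\Rset$ be the continuous function that equals $(-1)^k$ on $[k-\frac14,k+\frac14]$ for $k=0,\dots,q+1$, is linear between consecutive intervals, and is constant beyond the first and the last. It has slopes in $\{0,\pm4\}$, and it is a constant plus a combination of $2(q+1)$ ReLUs. Write an input as $\bx=(\bx',\bx''/\sqrt q)/\sqrt2$. For a matrix $\bA$ from Lemma~\ref{lem:encode}, with rows $\bA_j$, define
\[
f(\bx)=\sum_{j\in\{0,1\}^q}\psi\Big(\frac{1-\bA_j\cdot\bx'}2+j\cdot\bx''\Big).
\]
Then $f\in\cG^n$. At $\bx_{l,t}$, the argument of the $j$th term is an integer in $[0,q+1]$, and the term equals $A_{jl}(-1)^{j\cdot t}$. Thus
\begin{equation}
\label{eq:margin}
\sigma_{l,t}f(\bx_{l,t})=\sigma_{l,t}\,\bh_t\cdot\ba_l\ge2\sqrt{qN}.
\end{equation}

Now take a point of $B(\bx_{l,t},\e)$ at which no term is at a kink, and let $J$ be the set of terms with nonzero slope there. Relative to $\bx_{l,t}$, the vectors $\bx'$ and $\bx''$ have moved by $\bs'$ and $\bs''$, where $\|\bs'\|\le\sqrt2\e$ and $\|\bs''\|\le\sqrt{2q}\,\e$. Since $\e q$ is at most a small constant, $|j\cdot\bs''|\le\sqrt2q\e\le1/8$. The argument of a term in $J$ has moved by more than $1/4$, so $|\bA_j\cdot\bs'|>1/4$ for $j\in J$. Consequently
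\[
|J|\le16\|\bA_J\bs'\|^2\le32\e^2\|\bA_J\|^2 .
\]
We may assume $32C_1q^2\e^2\le1/2$. Substituting into the norm bound of Lemma~\ref{lem:encode} then gives
\[
\|\bA_J\|^2\le2C_1qL,\qquad|J|\le64C_1\e^2qL.
\]
Bounding the two blocks of the gradient separately,
\[
\|\nabla f\|\le2\sqrt2\,\sqrt{|J|}\,\|\bA_J\|+4\sqrt2\,q|J|\le C\e qL.
\]
This holds almost everywhere on the ball, so $\lambda_f(\bx_{l,t},\e)\le C\e qL$. For small $c_1$, comparison with \eqref{eq:margin} yields
\begin{equation}
\label{eq:strong}
\sigma_{l,t}f(\bx_{l,t})>3\e\max_{l',t'}\lambda_f(\bx_{l',t'},\e)\qquad\text{for all }l,t.
\end{equation}
By Sauer's lemma, the labelings of Lemma~\ref{lem:encode} shatter a subset of the points of size at least
\[
\frac{L|T|}{20}\ge\frac{c\,n}{\log^4n}\min\Big\{d,\frac{\sqrt n}{\e^2}\Big\}.
\]
By \eqref{eq:strong}, this subset is $\e$-certifiably shattered. \qed

\section{Proof of Theorem~\ref{th:gen}}
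\label{app:gen}

We use the classical symmetrization argument in the following form, with the usual measurability conventions.

\begin{lemma}
\label{lem:sandwich}
Associate with each $f$ two $\{0,1\}$-valued losses $\ell_f^-\le\ell_f^+$. Suppose that, for any $2m$ examples from the support, some set of at most $\cN$ vectors in $\{0,1\}^{2m}$ contains, for every $f$, a vector lying coordinatewise between the values of $\ell_f^-$ and $\ell_f^+$. Then, with probability at least $1-\delta$, every $f$ satisfies
\[
\E\ell_f^-\le\frac1m\sum_{i=1}^m\ell_f^+(\bx_i,y_i)+\sqrt{\frac{8\log(2\cN/\delta)}m}.
\]
\end{lemma}

\begin{proof}
Call the last term $s$, so that $ms^2\ge2$. Draw a second independent sample. By Chebyshev's inequality, the failure probability is at most twice the probability that, for some $f$, the mean of $\ell_f^-$ on the second sample exceeds the mean of $\ell_f^+$ on the first by $s/2$. In that event, the means of the two halves of one of the $\cN$ vectors differ by at least $s/2$ in the same direction. Swap corresponding examples of the two samples at random. Hoeffding's inequality bounds the probability of this difference by $e^{-ms^2/8}$ for each vector, and $2\cN e^{-ms^2/8}=\delta$.
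\end{proof}

For the upper bound, define on $\cX\times\{\pm1\}$
\[
\ell_f^-=1[yf(\bx)\le\e\lambda_f],\qquad\ell_f^+=1[yf(\bx)\le(\e+2\gamma)\lambda_f].
\]
The adversarial loss at radius $\e$ is at most $\ell_f^-$. Consider the partial concept that equals the two losses where they agree and is undefined elsewhere. We claim that these partial concepts have VC dimension at most $2\cdim_\gamma(\cG^n)$.

Indeed, at least half of the examples in a shattered set have the same label $y$. For any signs $\sigma_i$ on those examples, some $f$ has $yf(\bx_i)>(\e+2\gamma)\lambda_f$ when $\sigma_i=1$, and $yf(\bx_i)\le\e\lambda_f$ when $\sigma_i=-1$. For small $\kappa>0$, the network $g=yf-(\e+\gamma)\lambda_f-\kappa$ then satisfies $\sigma_ig(\bx_i)>\gamma\lambda_f\ge\gamma\lambda_g(\bx_i,\gamma)$. This proves the claim.

\citet{ahhm} show that a partial concept class of VC dimension at most $v$, where $v\ge1$, on $M\ge2$ points admits a set of $M^{O(v\log M)}$ total concepts containing an extension of each of its members. Lemma~\ref{lem:sandwich} therefore applies with $\log\cN\le C\cdim_\gamma(\cG^n)\log^2(2m)$. Theorem~\ref{th:main} now gives the stated bound.

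For the converse, take the uniform distribution on the shattered subset of Appendix~\ref{app:lower}, with a uniformly random labeling. By \eqref{eq:strong}, each labeling has a network with $yf(\bx)>3\e\lambda_f$ on the support. If $m$ is at most half the size of the subset, a test point is unseen with probability at least $1/2$, and its label is then independent of the sample. The expected risk is thus at least $1/4$ on average over the labelings, and hence for one of them. \qed

\section{Proof of Theorem~\ref{th:pure}}
\label{app:pure}

\subsection{Upper Bound}

We apply Lemma~\ref{lem:sandwich} to the adversarial losses at radii $\e$ and $\e+\gamma$. Fix $2m$ examples. Write $f(\bx)=g(\bU\bx)$, where $\bU$ has $\min\{n,d\}$ orthonormal rows whose span contains all the $\bw_j$, and $g$ is a network with $n$ neurons. The map $\bU$ sends each ball onto a ball of the same radius.

Apply Lemma~\ref{lem:cover} to each row of $\bU$ with $\eta=\gamma/(2\sqrt n)$. This gives points $\bz_i$ with $\|\bz_i-\bU\bx_i\|\le\gamma/2$, and the sequence $(\bz_i)$ takes at most $(4m+1)^{16n^2/\gamma^2}$ values as $f$ varies. The adversarial loss of $g$ at $(\bz_i,y_i)$ and radius $\e+\gamma/2$ lies between the two losses of $f$. It remains to count these loss vectors for fixed $(\bz_i)$.

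The set $\{y_ig\le0\}$ is a union of $2^n$ closed polyhedra, one for each activation pattern, each defined by $n+1$ inequalities. The point of a nonempty polyhedron nearest to $\bz_i$ is the projection of $\bz_i$ onto an intersection of constraint hyperplanes with linearly independent normals, possibly of none. This parallels the description of optimal perturbations by \citet{afm}. The loss is therefore $1$ exactly when one of at most $2^{2n+1}$ projections belongs to its polyhedron and to the ball. By Cramer's rule, this is decided by the signs of $2^{O(n)}$ polynomials of degree $O(n)$ in the $O(n^2)$ parameters of $g$. Warren's theorem bounds the number of loss vectors by $(2^{O(n)}m)^{O(n^2)}$. Altogether,
\[
\log\cN\le C\big(n^3+n^2\gamma^{-2}\log(2m)\big),
\]
which proves (a). \qed

\subsection{Lower Bound}

Let $N=\lfloor cn\rfloor$. We first construct a code whose membership can be tested with $O(N)$ neurons. Take a prime $p\in(2^{N/2},2^{N/2+1}]$, draw $v_0$ and the entries of $\bv\in\Rset^N$ independently and uniformly from $\{0,\dots,p-1\}$, and set
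\[
\cC=\{\bz\in\{\pm1\}^N\colon v_0+\bv\cdot\bz\equiv0\pmod p\}.
\]
The events $\bz\in\cC$ are pairwise independent and have probability $1/p$. The expected squared Frobenius distance from $p2^{-N}\sum_{\bz\in\cC}\bz\bz^\top$ to $\bI$ is thus at most $N^2p2^{-N}=o(1)$. Also, at most $2^{0.34N}=o(p)$ nonzero vectors in $\{0,\pm1\}^N$ have support of size at most $N/20$. With high probability, none of them is orthogonal to $\bv$ modulo $p$. For large $N$ we can therefore fix a code with three properties:
\begin{itemize}
\item $|\cC|\ge2^{N/2-2}$;
\item a uniform codeword satisfies $\E\bz\bz^\top\preceq3\bI$;
\item distinct codewords are at distance more than $\sqrt{N/5}$.
\end{itemize}

Let $L=\lfloor N/(240r^2)\rfloor$, and let $\bA$ have $L$ independent uniform codewords as columns. The matrix Chernoff bound \citep[Section~5.1]{tropp} gives $\E\|\bA\|^2\le2L\|\E\bz\bz^\top\|+N\log N\le6L+N\log N$. We may assume $r^2\log N\le1/40$. Then at least half of the matrices, and hence at least $2^{NL/3}$ of them, satisfy $2r^2\|\bA\|^2\le N/5$.

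Fix such a matrix. Write an input as $\bx=(\bx',\bx'')/\sqrt2\in\Rset^{L+N}$ and put $\bz=\bA\bx'$. Let $\chi$ be the distance to the set $\{kp\colon k\in\mathbb Z,\ |k|\le N+1\}$, and define
\[
f(\bx)=\sum_{j=1}^N\big||z_j|-1\big|+\chi(v_0+\bv\cdot\bz)+\sum_{j=1}^N(z_j+4x_j''-3)_+ .
\]
This nonnegative function uses $O(N)$ ReLUs, so $f\in\cG^n$ when $c$ is small.

Give the label $+1$ to each point $\bx_{l,t}=(\be_l,\be_t)/\sqrt2$. If $A_{tl}=-1$, then $f(\bx_{l,t})=0$ and the point is misclassified. If $A_{tl}=1$, we claim that $f>0$ on $B(\bx_{l,t},r)$. At a zero of $f$ in this ball, $\bz$ would be a codeword within distance $\sqrt2r\|\bA\|\le\sqrt{N/5}$ of the $l$th column of $\bA$, and hence equal to it. Then $z_t=1$ and $x_t''\ge1-\sqrt2r>1/2$, so the last sum is positive, a contradiction. (Subtracting a small constant from $f$ makes the misclassifications strict.)

By Sauer's lemma, these matrices shatter a set of at least $NL/20\ge cn^2/r^2$ points. Take the uniform distribution on that set. For any sample containing at most half of its points, one of the networks is robust at radius $r$ on the sample and misclassifies all the other points. This proves (b). \qed

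\end{document}
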